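# Local testability of the manifold hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for Manifold Learning examine data one neighborhood at a time, whereas the hypothesis behind them concerns a single manifold. In this paper, we ask whether data that lie on a $d$-dimensional manifold of bounded reach in every neighborhood must lie near one such manifold in the least squares sense. We assume nothing about the density of the data or the ambient dimension. For $d\le 2$, the local fits can always be replaced by an exact global fit, at the cost of a universal factor in the reach. For $d=3$, fits on neighborhoods of $R$ steps yield a global fit with squared loss of order $1/R$, and this rate is optimal. For $d\ge4$, the loss can stay bounded away from zero however large $R$ is and whatever factor is conceded in the reach. The same threshold governs the sample complexity of testing whether a distribution is supported on a manifold of volume $V$. For constant error and reach, it is $\Theta(V/\log V)$ when $d\le3$ and $\Theta(V)$ when $d\ge4$.

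## 1 Introduction

Methods such as Locally Linear Embedding [16] and ISOMAP [17] join nearby data points and treat each neighborhood as a piece of a low dimensional manifold. Evidence for the manifold hypothesis is usually gathered in the same way. The hypothesis studied by Narayanan and Mitter [13] is global: one manifold of bounded dimension, volume and curvature should have small mean squared distance to the data. The data need not fill this manifold. They may form sheets in one place and filaments or isolated points in another, so manifolds fitted to overlapping neighborhoods need not resemble each other.

It is therefore natural to ask whether local evidence suffices for the global hypothesis. We prove the following.

1. If $d\le2$, data that lie locally on $d$-manifolds of reach $\tau$ lie on one $d$-manifold of reach $\tau/A$, where $A$ is universal. If $d=3$, this is true after discarding a fraction $1/(R+1)$ of the data, where $R$ is the radius of the neighborhoods in the proximity graph (Theorem 1).
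2. The order $1/R$ is optimal for $d=3$. For $d\ge4$, no bound on the loss that tends to zero with $1/R$ is possible (Theorem 6).
3. For $d\le3$, the hypothesis can be tested to error $\epsilon$ by inspecting $O(1/\epsilon)$ neighborhoods. For $d\ge4$, the number must grow linearly with the volume $V$ (Section 8.1).
4. When only i.i.d. samples are available, the sample complexity of testing has order exactly $V/\log V$ for $d\le3$ and $V$ for $d\ge4$ (Theorem 2).

The main technical step is to complete the tangent directions forced by the data to a slowly varying field of $d$-planes. When $d=3$, this can fail at point defects on a surface. These cancel in pairs, and the survivors can be moved to places that carry little probability. When $d=4$, the defects are curves, and their total length can be forced to be proportional to the volume.

## 2 Connections and Related work

The lower bound of [13], which is linear in $V$, applies to rules that must output a manifold, and not to tests. Fefferman, Mitter and Narayanan [10] gave a test that concedes constant factors in volume, reach and loss, and uses $O(V\log^4V)$ samples when the other parameters are fixed. Our lower bounds apply to their problem. Our upper bounds concern the noiseless null hypothesis, and we do not optimize their dependence on the error.

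Fefferman, Ivanov, Kurylev, Lassas and Narayanan [9, Theorem 2] pass from local to global in every dimension, assuming that the data are locally close to full $d$-dimensional discs in Hausdorff distance. That assumption determines the tangent planes. The closest work to ours is that of O'Neill [15], who characterizes the compact sets that lie on some smooth manifold, with no bound on the reach. He identifies the continuous selection of tangent planes as an obstruction and shows that it is absent for $d=1$. For $d=3$, he exhibits it with a disc bordered by a half-twisted strip. Our lower bounds use the same twist. His example is visible in one bounded neighborhood and disappears when a small disc is removed, so it does not decide our question.

Several tools are borrowed. Studying data through the functions that vanish on them is central to the finiteness principle for Whitney's problem [8]. In Section 4, the spectral construction follows [10], and the perturbation by colors follows Donaldson [6]. Hiding inconsistency in sparse linear equations is due to Bogdanov, Obata and Trevisan [2]. The factor $\log V$ comes from support size estimation [18, 19, 11], and we adapt the Chebyshev method of Wu and Yang [19]. Related lower bounds for clusterability appear in [1].

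## 3 From local fits to a global fit

Below, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line. Data lie in the unit ball $B$ of $\mathbb R^m$, where $m$ is arbitrary. We regard $\mathbb R^m$ as a subspace of $\mathcal H=\ell^2$. A *manifold* is a smooth compact submanifold of $\mathcal H$ without boundary, possibly disconnected. A fitted manifold may leave $B$ and use new coordinates, so we may add orthogonal summands to $\mathcal H$ freely. The manifolds that support the data in our lower bounds lie in $B$.

The *reach* is the reciprocal of the condition number of [13]. For $\tau\le1$, let $\mathcal G(d,\tau)$ be the class of $d$-manifolds of reach at least $\tau$, and let $\mathcal G(d,V,\tau)$ consist of those with volume at most $V$. Put $\mathcal L(\mathcal M,\mathcal P)=\int\mathbf d(x,\mathcal M)^2\,d\mathcal P(x)$. We use the following standard facts [7, 14, 10, 4].

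* **(F1)** A manifold $\mathcal M$ has reach at least $\tau$ if and only if $\mathbf d(q-p,T_p\mathcal M)\le|q-p|^2/2\tau$ for all $p,q\in\mathcal M$. The nearest point projection is then continuous at distances less than $\tau$.
* **(F2)** In that case $\mathcal M\cap B_{c\tau}(p)$ is a graph over $T_p\mathcal M$ with second derivative at most $C/\tau$, and $p\mapsto T_p\mathcal M$ is $C/\tau$-Lipschitz. The sectional curvatures are at most $C/\tau^2$ in absolute value, and the injectivity radius is at least $c\tau$.
* **(F3)** For $\eta\le\tau$, an $\eta$-separated subset of $\mathcal M$ has at most $C\operatorname{vol}(\mathcal M)/\eta^d$ points. At most $C(\tau/\eta)^d$ of them lie within $\tau$ of a given point of $\mathcal M$.

### 3.1 Sets that lie locally on manifolds

**Definition 1.** *For $x\in X\subseteq B$ and an integer $R\ge1$, let $X_R(x)$ be the set of points that can be reached from $x$ by at most $R$ steps within $X$, each of length at most $\tau$. The set $X$ is $(d,\tau,R)$-local if every $X_R(x)$ lies on some member of $\mathcal G(d,\tau)$.*

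**Theorem 1.** *There is a universal constant $A$ with the following property. Let $X$ be a $(d,\tau,R)$-local Borel set and $\mathcal P$ a probability distribution on $X$.*

*(a) If $d\le2$, then $X$ lies on some $\mathcal M\in\mathcal G(d,\tau/A)$.*

*(b) If $d=3$, then some $\mathcal M\in\mathcal G(3,\tau/A)$ satisfies*
$$\mathcal P(X\setminus\mathcal M)\le\frac1{R+1},\qquad \mathcal L(\mathcal M,\mathcal P)\le\frac{\tau^2}{R+1}.$$

*In both cases, if $k$ balls of radius $\tau/2$ cover $X$, then $\operatorname{vol}(\mathcal M)\le Ak\tau^d$.*

The proof occupies Sections 4 to 6.

### 3.2 Sample complexity of testing

**Definition 2.** *Given $d,\tau,\rho,\epsilon$, let $s(V)$ be the least number of i.i.d. samples from which, for every $m$, some test distinguishes the following cases with probability at least $2/3$.*

* *$H_0$: $\mathcal P$ is supported on a member of $\mathcal G(d,V,\tau)$.*
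* *$H_1$: $\mathcal L(\mathcal M,\mathcal P)\ge\epsilon$ for every $\mathcal M\in\mathcal G(d,\rho)$.*

**Theorem 2.** *There are positive $\tau_0(d)$ and $\epsilon_0(d,\tau,\rho)$ such that, for fixed $d\ge1$, $\tau\le\tau_0$, $\rho\le\tau/2A$ and $\epsilon\le\epsilon_0$, as $V\to\infty$,*
$$s(V)=\begin{cases}\Theta(V/\log V),&d\le3,\\ \Theta(V),&d\ge4.\end{cases}$$
*The same holds if $H_1$ excludes only manifolds of volume at most $C'V$, for a sufficiently large constant $C'(d,\tau,\epsilon)$.*

The lower bound for $d\ge4$ is proved in Section 7, and the other three bounds in the appendix.

## 4 Relating fields of planes to manifolds of bounded reach

A *plane* is a finite dimensional linear subspace, identified with the orthogonal projection onto it. Write $T\subset_\theta\Pi$ if $\|(I-\Pi)T\|\le\theta$. If $\theta<1$, the plane $\Pi\ominus T:=\Pi\cap T^\perp$ then has dimension $\dim\Pi-\dim T$, and
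$$\|\Pi-T-(\Pi\ominus T)\|\le\theta.\tag{1}$$

**Definition 3.** *A plane $T$ is $K$-admissible for $X$ at $x\in X$ if there is a smooth map $g:B_{1/K}(x)\to\mathcal H$ that vanishes on $X\cap B_{1/K}(x)$, with $Dg(x)=I-T$ and $\|D^2g\|\le K$.*

Admissibility survives increasing $K$ and passing to a subset of $X$. It also survives enlarging $\mathcal H$, since $g$ can be extended by the identity in the new coordinates.

**Lemma 3.** *There is a universal $\theta_0>0$ with the following property. Let $1\le j\le3$, and let $\Pi(x)$, $x\in Z\subseteq B$, be $j$-planes such that*

*(i) $T\subset_{\theta_0}\Pi(x)$ for some plane $T$ that is $K$-admissible for $Z$ at $x$;*

*(ii) $\|\Pi(x)-\Pi(y)\|\le\theta_0$ whenever $|x-y|\le r$.*

*Put $s=\min(r,\theta_0/K)/100$. Then $Z$ lies on a $j$-manifold of reach at least $cs$, whose volume is at most $Cs^j$ times the size of a maximal $s$-separated subset of $Z$.*

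*Proof.* Rescale so that $s=1$. Let $\{x_i\}$ be a maximal $1$-separated subset of $Z$, and put $N_i=I-\Pi(x_i)$. Multiplying the maps of Definition 3 by $N_i$ gives maps $g_i$ on $B_{100}(x_i)$ that vanish on $Z$, with $\|Dg_i-N_i\|\le2\theta_0$ and $\|D^2g_i\|\le1$. It follows that $|N_i(y-y')|\le2\theta_0|y-y'|$ on $Z\cap B_{100}(x_i)$, so this ball contains at most $C$ of the points $x_l$.

*An open manifold containing $Z$.* Take a smooth partition of unity $\{\mu_l\}$ on $\Omega=\bigcup B_{10}(x_i)$, with $\mu_l$ supported in $B_{11}(x_l)$ and two derivatives bounded by $C$. Let $N(z)$ be the spectral projection of $\sum\mu_l(z)N_l$ for the spectrum above $1/2$. Set
$$G=N\sum_l\mu_lg_l,\qquad \mathcal M_0=\{z\in\Omega:G(z)=0\}\supseteq Z.$$

On $B_{10}(x_i)$, each relevant $g_l-g_i$ vanishes at $x_i$ and has derivative at most $5\theta_0$. By Cauchy's formula for the spectral projection, $N-N_i$ and its first two derivatives are $O(\theta_0)$ there. Hence $\|DG-N_i\|\le C\theta_0$ and $\|D^2G\|\le C$.

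Since $N_i$ is injective on the range of $N$, the equation $G=0$ is equivalent to $N_iG=0$. By the implicit function theorem, $\mathcal M_0$ is a $j$-dimensional submanifold of $\Omega$. Its part in $B_9(x_i)$ is covered by a chart
$$\varphi_i(u)=x_i+u+f_i(u),\qquad u\in\Pi(x_i),\ |u|<9,$$
where $f_i\perp\Pi(x_i)$, $f_i(0)=0$, $\|Df_i\|\le1/100$ and $\|D^2f_i\|\le C$.

*A regular cutoff.* Start with a smooth function $h$, with two derivatives bounded by $C$, that equals $1$ on $\bigcup B_1(x_i)$ and $-1$ outside $\bigcup B_2(x_i)$. Color the $x_i$ with $C$ colors so that points of one color are more than $10$ apart. We modify $h$ one color at a time.

For $x_i$ of the current color, put $h_i=h\circ\varphi_i$. The set
$$\{(u\cdot\nabla h_i(u)-h_i(u),\,-\nabla h_i(u)):|u|\le3\}\subset\mathbb R^{1+j}$$
is a $C$-Lipschitz image of a $j$-ball, so for $\delta\le1$ its $\delta$-neighborhood has volume at most $C\delta$. Given $\beta\in(0,1)$, we can therefore choose $(a,b)$ of norm at most $\beta$ at distance at least $c\beta^4$ from this set. Add to $h$ the function $a+b\cdot(z-x_i)$, multiplied by a bump that equals $1$ on $B_4(x_i)$ and is supported in $B_5(x_i)$. The new function satisfies $|h_i|+|\nabla h_i|\ge c\beta^4$ for $|u|\le3$.

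Let the constants $\beta$ decrease so fast from color to color that later changes destroy at most half of each such bound, and $h$ changes by less than $1/2$ in total. Then compose $h$ with a fixed smooth nondecreasing function that is the identity below $1/4$ and equals $1$ above $1/2$. Now $h=1$ on $Z$, $h<0$ outside $\bigcup B_2(x_i)$, and $|h|+|\nabla^{\mathcal M_0}h|\ge c$ on $\mathcal M_0$.

*Closing up.* Let
$$\mathcal M=\{(z,t-1):z\in\mathcal M_0,\ t^2=h(z)\}\subset\mathcal H\oplus\mathbb R.$$
This set is compact and contains $Z$. Within distance $1$ of any $p\in\mathcal M$, it is the zero set of a map $(N_iG,\,t^2-h)$. The second derivative of this map is bounded by $C$, and its derivative at $p$ has a right inverse of norm at most $C$. Thus $\mathcal M$ is a $j$-manifold, and Taylor's formula gives $\mathbf d(q-p,T_p\mathcal M)\le C|q-p|^2$ for $q\in\mathcal M$ with $|q-p|\le1$. For $|q-p|>1$ this inequality is trivial, so (F1) bounds the reach. The part of $\mathcal M$ over $B_2(x_i)$ is covered by $C$ balls of radius $c$, so (F2) bounds the volume. □

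## 5 Tangent directions forced by the data

In this section and the next, $d\le3$. We dilate so that $\tau=1$; the radius of $B$ played no role in Lemma 3.

**Lemma 4.** *Let $X$ be $(d,1,1)$-local and $0<\theta<1/10$. There are $K$ and $r\in(0,\theta)$, depending only on $\theta$, and planes $T(x)$, $x\in X$, of dimension at most $d$, such that*

*(i) $T(x)$ is $K$-admissible at $x$;*

*(ii) $T(x)\subset_\theta T(y)$ whenever $|x-y|\le r$ and $\dim T(x)\le\dim T(y)$;*

*(iii) $T(x)\subset_\theta T_x\mathcal M$ for every $\mathcal M\in\mathcal G(d,1)$ that contains $X\cap B_{1/2}(x)$.*

*Proof.* By (F2), there is a universal $K_d\ge2$ such that every $T_x\mathcal M$ in (iii) is $K_d$-admissible. Put $K_{j-1}=7K_j/\theta$, $K=K_0$ and $r=\theta/2K$. For each $x$, take the least $j$ for which a $K_j$-admissible $j$-plane exists. Let $T(x)$ be such a plane, with associated map $g_x$.

We claim that if $g$ is smooth on $B_{1/(2K_j)}(x)$, vanishes on $X$ there, and satisfies $\|Dg(x)\|\le2$ and $\|D^2g\|\le K_j$, then
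$$\|Dg(x)T(x)\|\le\theta/2.\tag{2}$$
Otherwise, choose a unit vector $w$ such that $v=Dg(x)^*w$ and $a=T(x)v$ satisfy $|a|>\theta/2$. The function $\phi=w\cdot g-v\cdot g_x$ vanishes on $X$, has gradient $a$ at $x$, and has $\|D^2\phi\|\le3K_j$. The map $g_x+a\phi/|a|^2$ then shows that $T(x)\cap a^\perp$ is $K_{j-1}$-admissible, contrary to the choice of $j$.

For (ii), apply (2) to $g_y$, noting that $\|Dg_y(x)-(I-T(y))\|\le Kr=\theta/2$. For (iii), apply (2) to the map associated with $T_x\mathcal M$. □

## 6 Completing the planes by moving defects

We use the following triangulation theorem [5]; see also [3, Theorem 3]. A closed Riemannian $j$-manifold with $|\mathrm{sec}|\le1$ and injectivity radius at least $1$ is bi-Lipschitz homeomorphic to a simplicial complex of regular unit simplices, with a constant that depends only on $j$.

*Proof of Theorem 1.* Apply Lemma 4 with a small universal $\theta$, to be fixed at the end. Write $E\approx F$ if $\|E-F\|\le C\theta$, with $C$ independent of $\theta$. Call a positive quantity *controlled* if it depends only on $\theta$.

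We will delete a few points of $X$. Let $U_j$ be the set of remaining points with $\dim T(x)\ge j$. By downward induction on $j$, we construct a controlled $r_j\le r$ and $d$-planes $\Pi(x)$, $x\in U_j$, such that
$$T(x)\subseteq\Pi(x),\qquad \Pi(x)\approx\Pi(y)\ \text{ whenever }|x-y|\le r_j.\tag{3}$$
For $j=d$, take $\Pi=T$. The step to $j=0$ is also immediate. If $T(x)=0$, Taylor's formula for $g_x$ shows that no other point of $X$ lies within $r$ of $x$, so $\Pi(x)$ can be arbitrary.

Let $1\le j<d$ and $Z=\{x:\dim T(x)=j\}$, which we may assume nonempty. Put $\delta=r_{j+1}/3$ and $Y=\{x\in Z:\mathbf d(x,U_{j+1})<\delta\}$. For $x\in Y$, choose $\hat x\in U_{j+1}$ within $\delta$ of $x$, and let
$$\xi(x)=\Pi(\hat x)\ominus T(x).$$
By (1) and Lemma 4(ii), $\xi(x)\approx\Pi(\hat x)-T(x)$. Hence $\xi(x)\approx\xi(y)$ when $|x-y|\le\delta$. Enlarge the space by an orthogonal copy $J\mathcal H$ of the current $\mathcal H$, where $J$ is an isometry, and by one more orthogonal unit vector $e$.

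**Lemma 5.** *There is a field $\zeta$ of $(d-j)$-planes in $J\mathcal H\oplus\mathbb Re$, with controlled Lipschitz constant, such that $\zeta\approx J\xi$ on $Y$. If $j=1$, it is defined on all of $Z$. If $j=2$, it is defined after deleting points that lie in a set of probability at most $1/(R+1)$, each within distance $1$ of a remaining point.*

Assume the lemma. For the remaining points of $Z$, put $t(x)=\frac\pi{2\delta}\mathbf d(x,U_{j+1})$ and
$$\Pi(x)=\begin{cases}T(x)\oplus\big(\cos t(x)\,I+\sin t(x)\,J\big)\xi(x),&x\in Y,\\ T(x)\oplus\zeta(x),&x\notin Y.\end{cases}$$
Choose a controlled $r_j\le\theta\delta$ so that $\zeta$ varies by at most $\theta$ over distance $r_j$. Let $x\in Z$ and $|x-y|\le r_j$.

* If $y\in U_{j+1}$, then $t(x)\le2\theta$, so $\Pi(x)\approx T(x)+\xi(x)\approx\Pi(\hat x)\approx\Pi(y)$.
* If $x\in Y$ and $y\in Z\setminus Y$, then $t(x)\ge\pi/2-2\theta$, so $\Pi(x)\approx T(x)+\zeta(x)\approx\Pi(y)$.
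* If both points lie in $Y$, or both in $Z\setminus Y$, each ingredient of the formula changes by $O(\theta)$.

This proves (3). Now fix $\theta$ so small that the errors in (3) are at most $\theta_0$, and apply Lemma 3 to $U_0$. The resulting manifold has reach bounded below by a universal constant, and (F3) gives the volume bound. Points are deleted only when $j=2<d$, which happens once if $d=3$ and never if $d\le2$. The bounds on the probability and the loss follow. □

*Proof of Lemma 5.* By Lemma 3, applied to the planes $T(x)$, the set $Z$ lies on a $j$-manifold $S$ of controlled reach. Applying the triangulation theorem to a dilate of $S$, we triangulate $S$ with simplices of diameter at most $\delta/2$ and a controlled bi-Lipschitz constant. It suffices to define a continuous $\zeta$ on a subcomplex, $C$-Lipschitz in barycentric coordinates on each simplex. Indeed, by (F2), sufficiently close points of a subcomplex are joined through a common face by a path of comparable length.

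Call a closed $j$-simplex *marked* if it meets $Y$. For each vertex $v$ of a marked simplex, choose $y_v\in Y$ in a simplex containing $v$, and set $\zeta(v)=J\xi(y_v)$. If $x\in Y$ lies in a simplex with vertex $v$, then $\zeta(v)\approx J\xi(x)$. On marked simplices, interpolate the projections $\zeta(v)$ linearly and take the spectral projection for the spectrum above $1/2$. This gives $\zeta\approx J\xi$ on $Y$. At all other vertices, choose any $(d-j)$-plane in $J\mathcal H$. If $j=1$, we finish by using shortest paths in the Grassmannian along the unmarked edges.

Let $j=2$, so that $d=3$ and $\zeta$ is a field of lines. Choose a unit vector $u_v$ spanning each $\zeta(v)$, and give each edge $vw$ a sign $\sigma_{vw}$. On edges of marked triangles this must be the sign of $u_v\cdot u_w$. Elsewhere it is free, and we define $\zeta$ along the edge by a shortest path from $u_v$ to $\sigma_{vw}u_w$ in the unit sphere of $J\mathcal H$.

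Call a triangle *even* if its three signs have product $1$. On the boundary of an even unmarked triangle, $\zeta$ lifts to a closed Lipschitz loop $u(\omega)$ of unit vectors. In radial coordinates $(t,\omega)$, $0\le t\le1$, the span of $(1-t)e+tu(\omega)$ extends $\zeta$ over the triangle with Lipschitz constant $C$.

A *region* is a connected component of the unmarked triangles, two triangles being adjacent if they share an edge. Every edge lies in exactly two triangles. Reversing the signs along a chain of adjacent triangles therefore changes the parity only at its two ends. So in each region we can make all triangles even, with at most one exception, and we may place the exception where we wish. There are three cases.

*Case 1: some triangle of the region misses $Z$.* Place the exception there.

*Case 2: all its triangles meet $Z$, and there are more than $R$ of them.* Place the exception in the triangle whose interior has the least probability, and delete the points of $Z$ in that interior. Over all regions, these interiors have probability at most $1/(R+1)$. An adjacent triangle of the region contains a remaining point, within distance $\delta$ of those deleted.

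*Case 3: all its triangles meet $Z$, and there are at most $R$ of them.* We show that no exception is needed. Choose $x_\Delta\in Z$ in each triangle $\Delta$ of the region. The sets $X\cap B_1(x_\Delta)$ all lie in one $X_R(x)$, and hence on one $\mathcal M'\in\mathcal G(3,1)$.

By Lemma 4(iii), $\ell_\Delta=T_{x_\Delta}\mathcal M'\ominus T(x_\Delta)$ is a line. By (F2), (1) and Lemma 4(ii), $\ell_\Delta\approx\ell_{\Delta'}$ when the triangles share a vertex. If a vertex $v$ of $\Delta$ belongs to a marked triangle, Lemma 4(iii) also gives
$$\Pi(\hat y_v)=T(\hat y_v)\approx T_{\hat y_v}\mathcal M'\approx T_{x_\Delta}\mathcal M',$$
so $\zeta(v)\approx J\ell_\Delta$.

We can therefore choose unit vectors $u'_v$ whose spans are $\approx J\ell_\Delta$ for every triangle $\Delta\ni v$ of the region, with $u'_v=u_v$ at vertices of marked triangles. The signs of $u'_v\cdot u'_w$ have product $1$ around each $\Delta$, and they agree with $\sigma$ on the boundary edges of the region. Multiplying over the region, in which interior edges occur twice, we find that the product of $\sigma$ over the boundary edges is $1$. The number of exceptions is thus even, and hence zero. □

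## 7 Minimax lower bounds

In this section we attach tori and Klein bottles to a manifold of dimension $d-1$. Each attachment imposes a linear equation modulo $2$ on the orientation character of any $d$-manifold that fits the data.

**Theorem 6.** *Let $d\ge3$ and $0<\rho\le\tau\le\tau_0(d)$. There is $\epsilon_0(d,\tau,\rho)>0$ such that, for every $R$, some distribution $\mathcal P$ with $(d,\tau,R)$-local support satisfies*
$$\inf_{\mathcal M\in\mathcal G(d,\rho)}\mathcal L(\mathcal M,\mathcal P)\ge\begin{cases}\epsilon_0/R,&d=3,\\ \epsilon_0,&d\ge4.\end{cases}$$
*Moreover, if $d\ge4$ and $\epsilon\le\epsilon_0$, then $s(V)\ge cV/\tau^d$ for all large $V$.*

**Observation 1.** *Suppose $\mathcal M\in\mathcal G(d,\rho)$, with nearest point projection $\pi$, passes within $\eta<\rho$ of every point of a unit speed curve $z(t)$, $0\le t\le\sqrt\eta$. Then $z'(0)$ is within $O(\sqrt\eta)$ of $T_{\pi(z(0))}\mathcal M$, where the constant depends only on $\rho$ and a bound on $|z''|$.*

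This follows by applying (F1) to the projections of the two endpoints.

*Proof of Theorem 6.* Suppose first that $d\ge4$. By Gallager's theorem on $(3,6)$-regular codes [12], there is $\alpha>0$ such that for every large multiple $n$ of $3$ there are $2n$ linear forms in $n$ variables over $\mathbb F_2$ with the following properties. Each form is a sum of three distinct variables, each variable occurs in six forms, and any set of at most $\alpha n$ forms is linearly independent.

Write the equations as $a_u+a_v+a_w=b_e$. Call $b\in\mathbb F_2^{2n}$ *far* if every assignment $a$ violates at least $n/5$ of them. At most $2^n\sum_{i\le n/5}\binom{2n}i\le2^{1.94n}$ vectors are not far.

*Construction.* For each variable, take a block $(S^{d-2}\setminus\text{six open discs})\times S^1$. Call the circles $\{\text{point}\}\times S^1$ *fibers*. Since $d\ge4$, the first factor is connected, so all fibers of the block are homologous. For each equation $e$, take a copy $Q_e$ of the interior connected sum $Q$ of three copies of $D^{d-2}\times S^1$. Glue its three boundary components to the blocks of its variables by fixed product maps. The result is a closed $(d-1)$-manifold $Y$. Fix a smooth simple closed curve $\gamma$ in the interior of $Q$ that is homologous to the sum of three fibers, one from each boundary component.

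For $i\in\{0,1\}$ and $t\in\mathbb R/2\pi\mathbb Z$, let $\lambda_i(t)\in\mathbb{RP}^d$ be the span of $\cos(it/2)e_1+\sin(it/2)e_2$. For each $(a_1,a_2,a_3)\in\mathbb F_2^3$, fix a smooth map $Q\to\mathbb{RP}^d$ that equals $\lambda_{a_l}$ of the fiber coordinate near the $l$-th boundary component, and equals $\lambda_{a_1+a_2+a_3}$ along $\gamma$. Such a map exists because the prescribed cohomology classes are restrictions of one class in $H^1(Q;\mathbb F_2)$, and $\mathbb{RP}^d$ is the $d$-skeleton of $K(\mathbb F_2,1)$. Using $\lambda_{a_v}$ on the block of $v$, each assignment $a$ now defines a smooth line field $\lambda^a:Y\to\mathbb{RP}^d$.

Enlarge each block by short collars. For each of the two kinds of block, fix a Euclidean embedding $\iota$ of the enlarged block, and a cutoff $\chi$ that equals $1$ near the block and $0$ near the outer ends of the collars. Placing the maps $(\chi,\chi\iota)$ of different blocks in orthogonal coordinates gives an embedding $\Phi$ of $Y$. With one more coordinate $e_0$, define the $d$-manifold
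$$\mathcal M_a=\{(\Phi(y),u-e_0):y\in Y,\ u\in\lambda^a(y)\oplus\mathbb Re_0,\ |u|=1\}.$$

The part of $\mathcal M_a$ over any two blocks is congruent to one of finitely many compact smooth submanifolds with boundary, and this list does not depend on $n$ or $a$. By (F1), $\mathcal M_a$ has reach at least $c$. Likewise it has volume at most $Cn$, it lies in $B_C(0)$, and the images of disjoint blocks are at least $c$ apart. Dilate everything by a suitable $C\tau$. For $\tau\le\tau_0$, we obtain $\mathcal M_a\subseteq B$ and $\mathcal M_a\in\mathcal G(d,Cn\tau^d,\tau)$, with disjoint blocks more than $\tau$ apart.

The data consist of $5n$ *pieces*. These are the $3n$ blocks of $\Phi(Y)\times\{0\}$ and, with $\gamma_e$ the copy of $\gamma$ in $Q_e$, the $2n$ surfaces
$$\Gamma_e=\{(\Phi(\gamma_e(t)),u-e_0):u\in\lambda_{b_e}(t)\oplus\mathbb Re_0,\ |u|=1\},$$
all dilated as above. The surface $\Gamma_e$ is a torus if $b_e=0$ and a Klein bottle if $b_e=1$. Let $\mathcal P_b$ be the average of the uniform distributions on the pieces.

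*Locality.* Every $\mathcal M_a$ contains all the blocks, and contains $\Gamma_e$ whenever $a$ satisfies equation $e$. A neighborhood of $R$ steps meets at most $C^R$ pieces. When $\alpha n\ge C^R$, the corresponding equations have a common solution, so the support of $\mathcal P_b$ is $(d,\tau,R)$-local.

*Loss.* Let $b$ be far and $\mathcal M\in\mathcal G(d,\rho)$. Fix a small $\eta=\eta(d,\tau,\rho)$, and call a piece *close* if all its points are within $\eta$ of $\mathcal M$. On the union of the close pieces, consider the class $\omega=\pi^*w_1(T\mathcal M)$. It records whether $\mathcal M$ reverses orientation along the projection of a loop. Let $a_v$ be its value on a fiber of the block of $v$ if that block is close, and $0$ otherwise.

Suppose that $Q_e$, $\Gamma_e$ and the three variable blocks of $e$ are close. By Observation 1, along $\gamma_e$ the plane $T_\pi\mathcal M$ nearly contains both the tangent space of $Q_e$ and the line $\lambda_{b_e}$. These are orthogonal and have total dimension $d$. Thus $\pi^*T\mathcal M\cong TQ_e\oplus\lambda_{b_e}$ over $\gamma_e$. Since $Q_e$ is orientable,
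$$b_e=\omega(\gamma_e)=a_u+a_v+a_w.$$
At least $n/5$ equations fail, and each piece is involved in at most six equations. So at least $n/30$ pieces are not close. On each of them, a fraction of the volume depending only on $d,\tau,\eta$ lies at distance at least $\eta/2$ from $\mathcal M$. Hence $\mathcal L(\mathcal M,\mathcal P_b)\ge\epsilon_0$.

*Samples.* Consider two priors. Under the first, $b$ is obtained by evaluating the forms at a uniform $a$, and $H_0$ holds with $V=Cn\tau^d$. Under the second, $b$ is uniform, and $H_1$ holds with probability $1-o(1)$. Under both, any $\lfloor\alpha n\rfloor$ coordinates of $b$ are independent and uniform. A sample point depends on at most one coordinate, whose index is chosen independently of $b$. Samples of size at most $\alpha n$ therefore have the same law under the two priors.

*The case $d=3$.* Let $Y$ be a torus formed from a cycle of $4R+2$ blocks $[0,1]\times S^1$, embedded as above. The line fields $\lambda_0$ and $\lambda_1$ of the fiber coordinate give two members of $\mathcal G(3,\tau)$. The pieces are the blocks, a torus over the central fiber of one block, and a Klein bottle over that of the opposite block. No neighborhood of $R$ steps meets both surfaces, so each lies on one of the two manifolds. If all pieces were close, $\omega$ would take the values $0$ and $1$ on homologous fibers. So one of the $4R+4$ pieces is not close, and the loss is at least $\epsilon_0/R$. □

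## 8 Algorithmic implications

The bounds in this section count accesses to the data. We make no claim about running time.

### 8.1 Testing with neighborhoods

Let $d\le3$, and let $\mathcal P$ be uniform on a finite set $X$. Put $R=\lceil2\tau^2/\epsilon\rceil$, or $R=1$ if $d\le2$. Draw $\lceil40/\epsilon\rceil$ points $x$, and accept if each $X_R(x)$ lies on a member of $\mathcal G(d,\tau)$.

Data on a manifold of reach $\tau$ are always accepted. If more than a fraction $\epsilon/20$ of the points fail the check, the test rejects with probability at least $1-e^{-2}$. Otherwise, apply Theorem 1 to the points that pass, which form a $(d,\tau,R)$-local set. This gives a manifold of reach $\tau/A$ that is within distance $3$ of every point of $B$, and whose loss is at most $\epsilon/2+9\epsilon/20<\epsilon$.

For $d\ge4$, a neighborhood in the support of $\mathcal P_b$ reveals at most $C^R$ coordinates of $b$. Even an adaptive test must therefore inspect $cC^{-R}V/\tau^d$ neighborhoods. Replacing each piece by a sufficiently fine finite approximation gives the same bound for finite data sets.

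### 8.2 Testing with random samples

Let $d\le3$, $\gamma=\epsilon/100$ and $\eta=\min(\tau,\sqrt\epsilon)/10$. Choose $\beta\in(0,\eta/10)$ so small that

**(P)** any finite $\eta$-separated set within $2\beta$ of a member of $\mathcal G(d,\tau)$ lies on a member of $\mathcal G(d,\tau/2)$.

This is possible by (F1), because disjointly supported bumps move the nearest points onto the given ones by a diffeomorphism that is within $C\beta/\eta^2$ of the identity in $C^2$.

By (F3), every member of $\mathcal G(d,V,\tau)$ can be partitioned into $k=\lceil CV/\beta^d\rceil$ Borel sets of diameter at most $\beta$. Put
$$\ell=\gamma/k,\quad D=k^{1/10},\quad L=\lfloor\tfrac13\log D\rfloor,\quad u=L^2\ell,\quad n=4L/u=O(V/\log V).$$
With $T_L$ the Chebyshev polynomial, define $q$ and the coefficients $c_j$ by
$$q(p)=\frac{T_L\big(\frac{u+\ell-2p}{u-\ell}\big)}{T_L\big(\frac{u+\ell}{u-\ell}\big)},\qquad\frac{1-q(p)}p=\sum_{j<L}c_jp^j.$$
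Let $w_j=c_j\,j!/n^{j+1}$ for $j<L$, and $w_j=0$ otherwise. The test, which is analyzed in the appendix, has three steps.

1. Draw a Poisson$(n)$ number of points $x_i$ from $\mathcal P$.
2. Reject unless some member of $\mathcal G(d,\tau)$ passes at distance less than $\beta/4$ from all of them.
3. Let $j(i)$ be the number of other sample points within $\beta$ of $x_i$. Accept if and only if $W:=\sum_iw_{j(i)}\le3k$.

## A Proof of Theorem 2

"With high probability" means with probability $1-o(1)$ as $V\to\infty$, uniformly in $\mathcal P$.

### A.1 Correctness of the test for $d\le3$

Let $p(x)$ be the probability of the closed ball of radius $\beta$ about $x$. Call $x$ *light* if $p(x)\le D/n$, and *heavy* otherwise.

*Step 1: light points are spread out.* Suppose the light points of some ball of radius $\eta$ have probability greater than $D^2/n$. With high probability, the sample contains any prescribed constant number of them. Two independent draws from this set are within $\beta$ of each other with probability at most $1/D$. By (F3), the second step of the test then rejects with high probability. Under $H_0$ that step never rejects. So under either hypothesis we may assume that
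$$\text{the light points of every ball of radius }\eta\text{ have probability at most }D^2/n.\tag{4}$$

*Step 2: the statistic.* The denominator of $q$ is at least $3$, since $T_L(1+t)\ge1+L^2t$ for $t\ge0$. The numerator is bounded by $1$ on $[\ell,u]$, and by $(8p/u)^L\le e^{np}$ for $p\ge u$. Thus $|e^{-np}q(p)|\le1/3$ for $p\ge\ell$. On $[0,\ell]$, the function $e^{-np}q(p)$ is convex and decreases from $1$. Therefore $\psi(p)=(1-e^{-np}q(p))/p$ satisfies
$$0\le\psi(p)\le\frac4{3p}\quad(p>0),\qquad\psi(p)\ge\frac2{3\ell}\quad(0<p\le\ell).\tag{5}$$

By the Mecke formula for Poisson processes,
$$\mathbb EW=\int e^{-np(x)}\frac{1-q(p(x))}{p(x)}\,d\mathcal P(x),$$
which is within $n=o(k)$ of $\int\psi(p(x))\,d\mathcal P(x)$.

On the complex circle $|p|=u$ we have $|q|\le9^L$. Cauchy's estimate gives $|w_j|\le9^Lj!/(4L)^{j+1}\le D$. The contribution of heavy points to $W$ has expected absolute value at most $nD\,\mathbb P[\mathrm{Poisson}(D)<L]=o(1)$. Neighbor counts at points more than $2\beta$ apart are independent. By (4) and the Mecke formula for pairs, the contribution of light points has variance at most $nD^2+2nD^4=o(k^2)$. Hence, with high probability,
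$$W=\int\psi(p(x))\,d\mathcal P(x)+o(k).\tag{6}$$

Under $H_0$, the partition into $k$ sets gives $\int d\mathcal P/p\le k$. By (5) and (6), the test accepts with high probability.

Conversely, suppose it accepts with probability at least $1/4$ and $V$ is large. Then (5) and (6) give $\mathcal P\{p<\ell\}\le6\gamma$. We show that $H_1$ fails.

*Step 3: extracting a local set.* Take a maximal $\eta$-separated set of heavy points of $B$, and extend it to a maximal $\eta$-separated subset $X_0$ of $B\cap\{p\ge\ell\}$. Say that $x\in X_0$ is *hit* if a sample point falls within $\beta$ of it. These events are independent. There are at most $n/D$ heavy points in $X_0$, and with high probability all are hit. Each light point of $X_0$ is hit with probability at least $1-e^{-4/L}\ge1/L$.

Let $R=\lceil100/\epsilon\rceil$. Let $\Delta$ be an integer bound from (F3) for the number of $\eta$-separated points within $\tau/2$ of a point on a member of $\mathcal G(d,\tau/2)$, and put $h=(\Delta+1)^R$. Call a subset of $X_0$ *bad* if it has at most $h$ points and lies on no member of $\mathcal G(d,\tau/2)$. By (P), the test rejects if every point of some bad set is hit. In particular, every bad set contains a light point.

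Choose a maximal family of bad sets whose light parts are disjoint. It has fewer than $D$ members, since otherwise the test would accept with probability at most $(1-L^{-h})^D+o(1)=o(1)$. Delete their light points, and call the remainder $X$. This set has no bad subset. Hence each of its points has at most $\Delta$ points of $X$ within $\tau/2$, and its neighborhoods of $R$ such steps have at most $h$ points. So $X$ is $(d,\tau/2,R)$-local.

Every heavy point of $B$ is within $\eta$ of $X$. By (4), the probability of lying farther than $\eta$ from $X$ is at most $6\gamma+hD^3/n=6\gamma+o(1)$. Apply Theorem 1 to the image of $\mathcal P$ under a nearest point map to $X$. We obtain $\mathcal M\in\mathcal G(d,\tau/2A)$ with
$$\mathcal L(\mathcal M,\mathcal P)\le2\eta^2+8(6\gamma+o(1))+\frac{2\tau^2}{R+1}<\epsilon.$$
Its volume is $O(V)$, because $|X|\le k/\gamma$. Finally, with high probability $\lceil2n\rceil$ samples suffice to simulate the Poisson sample. □

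### A.2 The linear upper bound

For any $d$, let $\eta$ be as in Section 8.2. Say that a sample *passes* if some $\mathcal M\in\mathcal G(d,V,\tau)$ is at distance less than $\eta$ from all its points. Under $H_0$, every sample passes almost surely.

Under $H_1$, suppose $x_1,\dots,x_t$ passes with manifold $\mathcal M$. Since $\mathbf d(\cdot,\mathcal M)\le3$ on $B$, the next point is farther than $5\eta$ from $\mathcal M$ with probability at least $(\epsilon-25\eta^2)/9\ge\epsilon/12$. It is then farther than $4\eta$ from all earlier points. By (F3), this can happen at most $CV/\eta^d$ times while the sample passes. The expected number of passing initial segments is therefore at most $CV/(\epsilon\eta^d)$, and Markov's inequality gives $s(V)=O(V)$. □

### A.3 The lower bound $V/\log V$

We match moments as in [19]. Assume $\tau\le1/12$, and now put
$$k=\Big\lfloor\frac V{\tau^d\operatorname{vol}(S^d)}\Big\rfloor,\quad\ell=\frac2k,\quad L=\lceil\log k\rceil,\quad u=L^2\ell,\quad n=\frac L{20u}=\frac k{40L}.$$

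Give the polynomials of degree at most $L$ the supremum norm on $[\ell,u]$. Evaluation at $0$ then has norm $T_L(\frac{u+\ell}{u-\ell})\le(\frac{L+1}{L-1})^L\le9$. It is thus represented by a signed measure $\nu=\nu_+-\nu_-$ on $[\ell,u]$ of total mass $1$, with $\|\nu_+\|\le5$. The probability measures
$$\mu_0=\nu_+/\|\nu_+\|,\qquad\mu_1=(\delta_0+\nu_-)/\|\nu_+\|$$
have the same moments up to order $L$, and $\mu_1(\{0\})\ge1/5$.

Let $\sigma$ be uniform on the sphere of radius $1/2$ in $\mathbb R^m$, where $m$ is sufficiently large in terms of $k$. Form a random measure $\Lambda_i$ by adding atoms to $\mu_i(\{0\})\sigma$. Their masses form a Poisson process of intensity $\mu_i(dp)/p$ on $[\ell,u]$, and their positions are independent with law $\sigma$. The total mass has mean $1$ and variance at most $u=o(1)$. Let $\mathcal P_i$ be the normalization of $\Lambda_i$.

With high probability, $\mathcal P_0$ consists of at most $k$ atoms at mutual distances at least $1/2$. Placing a round $d$-sphere of radius $\tau$ through each shows that $H_0$ holds.

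With high probability, $\mathcal P_1\ge\sigma/6$. The measure $\sigma$ is a mixture of uniform measures on great $(d+1)$-spheres. By Observation 1, each such sphere has a point whose distance from a given $\mathcal M\in\mathcal G(d,\rho)$ exceeds a positive constant depending only on $d$ and $\rho$. A fixed fraction of the sphere is then at least half as far from $\mathcal M$. So $H_1$ holds if $\epsilon_0$ is small.

Consider a Poisson sample of intensity $n\Lambda_i$, averaged over $\Lambda_i$. Its distinct positions are independent with law $\sigma$. The numbers of positions seen exactly $j+1$ times, for $j\ge0$, are independent Poisson variables with means
$$\frac n{j+1}\int e^{-np}\frac{(np)^j}{j!}\,\mu_i(dp).$$
The total variation distance between the two sample laws is at most the sum of the absolute differences of these means. On expanding in powers of $p$, the terms of degree at most $L$ cancel. The distance is therefore at most
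$$2n\sum_{t>L}\frac{(2nu)^t}{t!}\le2n\sum_{t>L}(e/10)^t\le2ne^{-L}=o(1).$$
With high probability the Poisson sample has at least $n/2$ points. Given $\Lambda_i$ and their number, these points in random order are i.i.d. with law $\mathcal P_i$. Hence $s(V)\ge n/2=\Omega(V/\log V)$. □
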